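# One Gate Is Enough: The Least Overparametrization for Smooth Optimization of Sparse Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadamard overparametrization replaces a non-smooth sparse penalty by a smooth one, so that gradient descent (GD) can do the work of a specialized solver. For the lasso in $d$ variables, this takes $2d$ parameters. We show that GD needs exactly $d+1$. We first give an explicit parametrization in which all coefficients share one scalar gate. Under weight decay, it induces the lasso or group lasso penalty exactly. GD with a small constant step reaches a stationary point of the non-smooth problem whenever the gate starts at a non-zero value, and for the convex lasso it does so at rate $O(\log d/k)$. We then show that one extra parameter suffices for every locally Lipschitz semialgebraic regularizer, using a randomized surrogate of any prescribed finite smoothness. Finally, if the regularizer has a crease along a hypersurface, every surrogate with $d$ parameters traps GD on an open set of initializations for some least-squares problem. This determines the least overparametrization for the lasso, all polyhedral norms, the fused lasso, SCAD and MCP.

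## 1 Introduction and Background

### 1.1 Smooth Surrogates and Their Size

Kolb, Müller, Bischl and Rügamer [1] solve problems of the form

$$\min_{\beta\in\mathbb R^d}\ \mathcal P(\beta)=\mathcal L(\beta)+\lambda\mathcal R(\beta),\qquad\lambda>0,$$

by running GD on a smooth objective

$$\mathcal Q(\xi)=\mathcal L(\mathcal K(\xi))+\lambda\mathcal S(\xi),\qquad\xi\in\mathbb R^{d_\xi}.$$

The parametrization $\mathcal K$ and the penalty $\mathcal S$ depend only on $\mathcal R$, and they are chosen so that $\mathcal P$ and $\mathcal Q$ have matching local minima.

**Two surrogates for the lasso.** The Hadamard product parametrization (HPP), $\beta=u\odot v$ with weight decay, has $2d$ parameters [2, 3]. Its spurious critical points are strict saddles [5, 7], which GD almost surely avoids [8]. Powerpropagation, $\beta=v\odot|v|$ [9], has only $d$ parameters, and [1] shows that it induces the same penalty with the same local minima. However, GD with small steps never changes the sign of an entry of $v$, so it generally fails to solve the lasso.

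Matching minima therefore does not settle how many parameters are needed. We ask how large $d_\xi$ must be for GD to actually solve the problem. To our knowledge, no surrogate of this form with fewer than $2d$ parameters was known to work for the lasso, and no lower bound covered all surrogates with $d$ parameters.

### 1.2 Our Contributions

We

- reduce the number of extra parameters to one, from $d$ for the lasso and from one per group for the group lasso, with an explicit formula and weight decay (Theorem 2);
- show that one extra parameter suffices for every locally Lipschitz semialgebraic regularizer if the surrogate may be drawn at random (Theorem 3);
- prove that no surrogate with $d$ parameters works for a regularizer with a crease (Theorem 4);
- give a non-asymptotic $O(\log d/k)$ bound for GD on the new lasso surrogate (Theorem 5).

**Outline.** Section 2 states the main result. Sections 3 and 4 contain the constructions, Section 5 the lower bound, and Section 6 the rate. Sections 7 and 8 discuss related work and limitations. Longer proofs are in the appendix.

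## 2 Set-Up and Main Result

**Notation.** Unmarked norms are Euclidean, and a superscript $+$ denotes the next iterate. The regularizer $\mathcal R:\mathbb R^d\to[0,\infty)$ is locally Lipschitz. A point is *stationary* for $\mathcal P$ if its Clarke subdifferential contains $0$. For convex $\mathcal P$, these points are the global minimizers. A loss is *tame* if it is subanalytic and has a locally Lipschitz gradient. All real-analytic losses are tame.

**Surrogates.** We use Assumption 1 of [1], together with the regularity that a constant step size calls for.

**Definition 1 (Surrogate).** A surrogate for $\mathcal R$ is a pair $\mathcal K:\mathbb R^{d_\xi}\to\mathbb R^d$, $\mathcal S:\mathbb R^{d_\xi}\to\mathbb R$ with locally Lipschitz derivatives such that

a) $\mathcal R(\beta)=\min\{\mathcal S(\xi):\mathcal K(\xi)=\beta\}$ for every $\beta$;

b) every local minimizer of $\mathcal S$ on a fiber $\mathcal K^{-1}(\beta)$ is global;

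c) the set of these minimizers is lower hemicontinuous in $\beta$.

We call the minimizers *exact* points. By [1, Theorem 1], $\mathcal P$ and $\mathcal Q$ have the same infimum and matching local minima.

**Gradient descent.** A run $\xi_{k+1}=\xi_k-\eta\nabla\mathcal Q(\xi_k)$ is *stable* if it stays in a cube $[-\Gamma,\Gamma]^{d_\xi}$ on which $\nabla\mathcal Q$ is $\Lambda$-Lipschitz with $\eta\Lambda<1$. If $\mathcal Q$ is coercive, the run from any given point is stable for all small $\eta$. Stable runs satisfy

$$\mathcal Q(\xi_{k+1})\le\mathcal Q(\xi_k)-\tfrac\eta2\|\nabla\mathcal Q(\xi_k)\|^2.\tag{1}$$

We also use the Łojasiewicz inequality [14]. If $f$ is $\mathcal C^1$ and subanalytic, $X$ is bounded and $f^*\in\mathbb R$, then there are $\vartheta\in(0,1)$ and $C$ with

$$|f(x)-f^*|^\vartheta\le C\|\nabla f(x)\|\tag{2}$$

for all $x\in X$ with $|f(x)-f^*|$ small. It implies that stable runs on a subanalytic $\mathcal Q$ converge [15].

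**Definition 2 (Trainability).** A run *fails* if it is stable and $\mathcal K(\xi_k)$ does not converge to a stationary point of $\mathcal P$. A surrogate is *trainable* if, for every tame $\mathcal L$ and all $\lambda,\eta>0$, the failing initializations form a null set. A random surrogate is trainable if, for each $(\mathcal L,\lambda,\eta)$, failure is a null event jointly in the draw and the initialization.

A random surrogate is drawn once, independently of the loss. Its randomness is not trained.

**Definition 3 (Crease).** $\mathcal R$ has a crease if $\mathcal R=\mathcal R_0+|q|$ near some point $\beta^\circ$, where $\mathcal R_0$ and $q$ are $\mathcal C^2$, $q(\beta^\circ)=0$ and $\nabla q(\beta^\circ)\ne0$.

Every convex piecewise linear function that is not affine has a crease. This includes $\ell_1$, $\ell_\infty$, the fused lasso and anisotropic total variation. The elastic net, SCAD, MCP and the nuclear norm of square matrices also have creases.

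**Theorem 1 (Least overparametrization).** *Let $\mathcal R$ be locally Lipschitz and semialgebraic, with a crease. The least number of parameters of a trainable, possibly random, surrogate is exactly $d+1$. For the lasso, it is attained by a deterministic surrogate with weight decay.*

*Proof.* Theorems 2 and 3 give the upper bounds. By Theorem 4, each surrogate with $d_\xi\le d$ fails on an open set for one of countably many triples $(\mathcal L,\lambda,\eta)$. A random surrogate with $d_\xi\le d$ therefore fails with positive measure for some fixed triple. ∎

| Surrogate | Regularizer | Parameters |
|---|---|---|
| HPP [1, 3] | $\ell_1$ | $2d$ |
| Group HPP [1] | $\ell_{2,1}$, $J$ groups | $d+J$ |
| Powerpropagation [1, 9] | $\ell_1$ | $d$ (not trainable) |
| Shared gate (Section 3) | $\ell_1$, $\ell_{2,1}$ | $d+1$ |
| Randomized (Section 4) | locally Lipschitz, semialgebraic | $d+1$ |

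*Table 1: Sizes of exact surrogates. The last two rows are new.*

## 3 Lasso and Group Lasso Regularization with a Shared Gate

Partition the coordinates into $J$ groups and let $\mathcal R(\beta)=\sum_j\|\beta_j\|$. The lasso is the case $J=d$. Fix $\alpha\in(0,1/4)$. For $\xi=(v,t)\in\mathbb R^d\times\mathbb R$, put

$$s=|t|\sqrt{\alpha/J},\qquad m_j=\max\{\|v_j\|,s\},$$

and define

$$\mathcal K_j(v,t)=\Big(m_j+\frac{s^2}{m_j}\Big)v_j,\qquad\mathcal S(v,t)=\|v\|^2+\frac{t^2}4,\tag{3}$$

with $\mathcal K_j=0$ if $m_j=0$. A small group sees the product $2sv_j$ with the shared gate $s$. A large group sees approximately $\|v_j\|v_j$, as in Powerpropagation.

**Lemma 1.** *The pair (3) is a surrogate for $\mathcal R$. The symmetric matrix $D_j=\partial\mathcal K_j/\partial v_j$ satisfies, for $m_j>0$,*

$$m_jI+v_jv_j^\top/m_j\preceq D_j\preceq2m_jI.\tag{4}$$

*With $g=\nabla\mathcal L(\mathcal K(\xi))$, a GD step with $t\neq0$ reads*

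$$v_j^+=(1-2\eta\lambda)v_j-\eta D_jg_j,\qquad t^+=(1-\eta\mu)t,\qquad\mu=\frac\lambda2+\frac{2\alpha}J\sum_j\frac{\langle g_j,v_j\rangle}{m_j}.\tag{5}$$

The gate feels only the average of the group gradients. It therefore cannot close fast enough to lock in the group that violates optimality the most.

**Theorem 2 (Shared gate).** *For every tame loss, every stable run on (3) with $t_0\ne0$ converges, and $\mathcal K$ maps its limit to a stationary point of $\mathcal P$.*

*Proof.* Since $\partial_t\mathcal Q(v,0)=0$, stability gives $|\eta\mu|<1$. Thus $0<s^+\le2s$ throughout. As $\mathcal Q$ is subanalytic, the run converges to a critical point $\bar\xi$. Let $\bar\beta=\mathcal K(\bar\xi)$ and $\bar g=\nabla\mathcal L(\bar\beta)$.

Suppose that $\gamma=\max_j\|\bar g_j\|>\lambda$, and fix a maximizing group $j$. Put

$$e=-\bar g_j/\gamma,\qquad x=\langle e,v_j\rangle,\qquad m=m_j,\qquad\gamma'=(\gamma+\lambda)/2.$$

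For all large $k$, (4) and (5) give

$$x^+\ge(1-2\eta\lambda)x+\eta\gamma'(m+x^2/m),\qquad\mu\le2\lambda+\gamma'.$$

If $x\le0$, it follows that

$$\frac{x^+}{s^+}-\frac xs\ge\frac{\eta\gamma'}{s^+}\Big(m+\frac{x^2}m-|x|\Big)\ge\frac{3\eta\gamma'm}{4s^+}\ge\frac38\eta\gamma'.$$

So $x$ is positive at some large time. From then on, $m+x^2/m\ge2x$ gives $x^+\ge(1+2\eta(\gamma'-\lambda))x$, which contradicts boundedness. Hence $\gamma\le\lambda$.

Both $\mathcal K$ and $\mathcal S$ are positively homogeneous of degree two. Therefore

$$0=\tfrac12\langle\bar\xi,\nabla\mathcal Q(\bar\xi)\rangle=\langle\bar g,\bar\beta\rangle+\lambda\mathcal S(\bar\xi)\ge\langle\bar g,\bar\beta\rangle+\lambda\mathcal R(\bar\beta)\ge0.$$

Equality in the last step, together with $\gamma\le\lambda$, says that $-\bar g\in\lambda\,\partial\mathcal R(\bar\beta)$. ∎

The loss need not be convex. The proof is unchanged if the model has further, unregularized parameters.

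## 4 One Extra Parameter for All Semialgebraic Regularizers

Let $\mathcal R$ be locally Lipschitz and semialgebraic, and fix an integer $r\ge2$.

### 4.1 Flattening and Displacements

The first lemma is a consequence of Pawłucki's desingularization theorem [16].

**Lemma 2.** *There is a semialgebraic homeomorphism $H$ of $\mathbb R^d$ such that $H$ and $\mathcal R\circ H$ are $\mathcal C^r$.*

This gives a surrogate with $d$ parameters, but GD can stall where $DH$ is singular. To escape, we would like to translate $H(x)$ slightly. The corresponding motion of $x$ is not smooth. The next lemma shows that $d+1$ smooth motions can imitate it, with at least one of them accurate at each point.

**Lemma 3.** *Let $e$ be a unit vector, $E\subset\mathbb R^d$ compact and $\varepsilon>0$. There are compactly supported vector fields $Z_0,\dots,Z_d$ with $\|Z_i\|_{\mathcal C^r}\le\varepsilon$, and numbers $\rho_0,\dots,\rho_d\in(0,\varepsilon]$, such that every $x\in E$ satisfies, for some $i$,*

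$$\|H(x+Z_i(x))-H(x)-\rho_ie\|<\varepsilon\rho_i.\tag{6}$$

### 4.2 The Surrogate

The extra parameter $t$ serves as a clock that runs down through infinitely many stages. In each stage it waits, switches on one displacement, and waits again. For $n\ge3$, let

$$a_n=2^{-n},\qquad b_n=\exp(-2^n),\qquad\ell_n=b_n^2,\qquad\varepsilon_n=\ell_n^{r+2}.$$

Stage $n$ is the range $a_n\le|t|\le2a_n$.

**Displacements.** Choose unit vectors $e_n$ so that each member of a countable dense subset of the sphere occurs infinitely often. Apply Lemma 3 with $e_n$, the ball of radius $n$, and $\varepsilon_n$. Call the results $Z_{n,i}$ and $\rho_{n,i}$, and let $\rho_n=\min_i\rho_{n,i}$.

**Switches.** Define the windows

$$W_{n,0}=(1.1a_n,\ 1.1a_n+\ell_n),\qquad W_{n,l}=\big(1.6a_n+(l-1)\ell_n,\ 1.6a_n+l\ell_n\big),\quad l=1,2.$$

Let $\theta_{n,l}$ rise from $0$ to $1$ across $W_{n,0}$, fall back to $0$ across $W_{n,l}$, and be constant on the remaining intervals. Use rescaled copies of one smooth step, so that $|\theta_{n,l}^{(j)}|\le C_j\ell_n^{-j}$.

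**Clock.** Choose an even, coercive $w\in\mathcal C^\infty(\mathbb R)$ that vanishes to infinite order at $0$ and has $w'>0$ on $(0,\infty)$. Require that

- $w'\ge b_n$ on the *fast* intervals $[1.1,1.2]\,a_n$ and $[1.6,1.7]\,a_n$, which contain the windows;
- $w'\le a_n\rho_n^2$ on the *slow* intervals $[1.3,1.4]\,a_n$ and $[1.8,1.9]\,a_n$.

For instance, take for $w'$ on $(0,\infty)$ the sum $\sum_nb_n\chi(t/a_n)$, with a suitable fixed bump $\chi$, plus a positive function that is small enough near $0$.

**Coins.** Draw $(i_n,l_n)$ independently and uniformly from $\{0,\dots,d\}\times\{1,2\}$. Set

$$\phi(v,t)=v+\sum_n\theta_{n,l_n}(|t|)Z_{n,i_n}(v),\qquad\mathcal K=H\circ\phi,\qquad\mathcal S=\mathcal R\circ H\circ\phi+w(t).\tag{7}$$

**Theorem 3 (Universal surrogate).** *Every draw of (7) is a $\mathcal C^r$ surrogate for $\mathcal R$ with $d+1$ parameters, and $\mathcal Q$ is coercive whenever $\mathcal P$ is. For every tame $\mathcal L$, all $\lambda,\eta>0$ and every initialization with $t_0\ne0$, the run fails with probability zero.*

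By Fubini's theorem, almost every draw works simultaneously for any prescribed countable family of triples $(\mathcal L,\lambda,\eta)$, from almost every initialization. In particular, one deterministic surrogate handles all least-squares problems with rational data, rational $\lambda$ and rational step size.

## 5 No Surrogate with $d$ Parameters Is Trainable

**Theorem 4 (Lower bound).** *Let $\mathcal R$ have a crease, and let $(\mathcal K,\mathcal S)$ be any surrogate with $d_\xi\le d$. There are a strongly convex quadratic loss with rational coefficients and a non-empty open set $U$ with the following property. For $\lambda=1$ and all small $\eta$, every run from $U$ is stable, and $\mathcal K(\xi_k)$ stays a positive distance away from all stationary points of $\mathcal P$.*

No separability, homogeneity or injectivity of $\mathcal K$ is assumed. The proof makes the loss stiff in $d-1$ directions, which confines GD to a neighborhood of a curve. An exact point over the crease is then a critical point on this curve that GD cannot pass.

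## 6 Optimization Details

The shared gate also has a convergence rate in which the dimension appears only logarithmically.

**Theorem 5 (Rate for the lasso).** *Let $\mathcal R=\|\cdot\|_1$. Let $\mathcal L\ge0$ be convex with*

$$\|\nabla\mathcal L(\beta)-\nabla\mathcal L(\beta')\|_\infty\le M\|\beta-\beta'\|_1.$$

*Choose $B>0$ with $B\ge\mathcal L(0)/\lambda$, and put $G=\lambda+5MB$. Run GD on (3) with $\alpha=\lambda/(5G)$, $v_0=0$, $t_0=2\sqrt B$ and $\eta\le1/(200G)$. Then, for all $k\ge1$,*

$$\mathcal P(\mathcal K(\xi_k))-\min\mathcal P\le\frac B{\eta k}\Big(3+\log\frac{dG}\lambda\Big).$$

For the loss $\|X\beta-y\|^2/(2n)$ with $n$ observations and columns of norm at most $\sqrt n$, one can take $M=1$, however correlated the columns are. Evaluating $\mathcal K$ and its gradient adds $O(d)$ operations per step.

## 7 Related Work

**Explicit regularization.** The HPP goes back to Grandvalet [2] and Hoff [3], and Ziyin and Wang [4] use it with stochastic GD. The framework and Definition 1 are from [1], which also notes that multiplicative parametrizations hinder sign changes. Poon and Peyré [5, 6] eliminate one Hadamard factor, at the price of solving a loss-dependent inner problem at each step. In [6], they also relate the HPP flow to a mirror flow and prove a dimension-free $k^{-1/2}$ bound on its GD gradients. Levin, Kileel and Boumal [10] characterize the lifts whose second-order critical points map to stationary points. Our convergence proofs need no such property, since they use the motion of one scalar in place of negative curvature.

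**Deep learning literature.** Sign-In [11] promotes sign changes by repeatedly rescaling the doubled parameters. HAM [12] and ReWA [13] avoid doubling by modifying the optimizer. Xu et al. [13] also give a one-dimensional example in which a power parametrization cannot cross zero. Theorem 4 shows that every surrogate with $d$ parameters has such a trap. Theorem 2 removes it while keeping plain GD and the exact penalty.

**Borrowed ideas.** For fixed $s$, the map $\|v_j\|\mapsto\|\mathcal K_j\|$ is a multiple of Owen's reverse Huber function [19]. The logarithmic potential behind Theorem 5 follows the regret analysis of multiplicative updates; see Amid and Warmuth [20] for reparametrized GD. In Section 4, polling a dense set of directions comes from direct search [21], and delaying GD with nearly critical regions recalls Du et al. [22].

## 8 Summary and Discussion

For locally Lipschitz semialgebraic regularizers with a crease, matching the minima takes no extra parameter, while making GD succeed takes exactly one. For the lasso and group lasso, a shared gate with weight decay provides that parameter.

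The results have limits. The universal surrogate is an existence result without a rate, and we do not know whether one deterministic surrogate can serve all tame losses for every semialgebraic regularizer. The lower bound concerns small steps. It does not apply to group lasso penalties whose groups all have size at least two, for which we only show that the optimum is $d$ or $d+1$. We do not treat stochastic gradients or the non-Lipschitz $\ell_q$ penalties, and we report no experiments.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

On each of the regions $\|v_j\|<s$ and $\|v_j\|>s$, differentiation gives

$$D_j=m_jI+\frac{v_jv_j^\top}{m_j}+\frac{s^2}{m_j}\Big(I-\frac{v_jv_j^\top}{m_j^2}\Big),\qquad\partial_t\mathcal K_j=\frac{2\alpha}J\,\frac{t\,v_j}{m_j}.$$

These expressions are homogeneous of degree one in $(v_j,t)$ and locally Lipschitz away from the origin. So $\mathcal K$ is $\mathcal C^1$ with a Lipschitz derivative. The eigenvalues of $D_j$ lie in $\{2m_j,\ m_j+s^2/m_j\}$, and the last summand of $D_j$ is positive semidefinite. This gives (4), and the chain rule gives (5).

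For fixed $t$, the map $v_j\mapsto\mathcal K_j$ is a radial homeomorphism. Hence the fiber over $\beta$ is a curve parametrized by $t$. On it,

$$\|v_j\|^2=\begin{cases}\|\beta_j\|-s^2,&2s^2\le\|\beta_j\|,\\ \|\beta_j\|^2/(4s^2),&\text{otherwise.}\end{cases}$$

The derivative with respect to $s^2$ is at least $-1$. Thus $d\mathcal S/d(t^2)\ge1/4-\alpha>0$ along the fiber. The only local minimizer is $t=0$, $v_j=\beta_j/\sqrt{\|\beta_j\|}$, with $v_j=0$ if $\beta_j=0$. It is continuous in $\beta$ and has value $\mathcal R(\beta)$. ∎

### A.2 Proof of Lemma 2

We use the strict $\mathcal C^r$-refinement theorem of [16] in the following form. If $F$ is a continuous semialgebraic function on a compact polyhedron $A$, there is a semialgebraic homeomorphism $H_0:A\to A$ such that $H_0$ and $F\circ H_0$ are $\mathcal C^r$.

Let $A=[-1,1]^d$, and let $\tau(x)_i=x_i/(1-x_i^2)$, a diffeomorphism from the open cube onto $\mathbb R^d$. Put $p(x)=\prod_i(1-x_i^2)$. Since $\mathcal R$ grows at most polynomially, $F=p^N\cdot(\mathcal R\circ\tau)$ extends continuously by zero to $A$ for large $N$. The resulting $H_0$ preserves the open cube, by invariance of domain. Take $H=\tau\circ H_0\circ\tau^{-1}$. Then $\mathcal R\circ H=(F/p^N)\circ H_0\circ\tau^{-1}$ is $\mathcal C^r$. ∎

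### A.3 Proof of Lemma 3

The map

$$\kappa(x,\rho)=H^{-1}(H(x)+\rho e)-x$$

is continuous and semialgebraic, and $\kappa(\cdot,0)=0$. We use cell decomposition, generic smoothness, and the inequality $\dim(\overline X\setminus X)<\dim X$ for non-empty semialgebraic sets [18].

**Claim.** *A semialgebraic set $X$ of dimension $i$ contains a relatively open, semialgebraic, smooth submanifold $Y$ with $\dim(X\setminus Y)<i$ on which $\kappa(\cdot,\rho)\to0$ in $\mathcal C^r_{\rm loc}$ as $\rho\downarrow0$.*

By cell decomposition, it suffices to work in a semialgebraic chart $V\subset\mathbb R^i$. Let $F$ be a semialgebraic function on $V\times(0,1)$. Its non-smooth locus has dimension at most $i$, so the closure of this locus meets $V\times\{0\}$ in dimension less than $i$.

The frontier of the graph of $F/(1+|F|)$ has dimension at most $i$. So for $y$ outside a set of dimension less than $i$, the cluster set of this function at $(y,0)$ is finite. It is also an interval, by continuity, and hence a single point. After removing a closed set of lower dimension from $V$, the function $F$ therefore extends continuously to $\rho=0$ with values in $[-\infty,\infty]$.

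Apply this to all $y$-derivatives of $\kappa$ of order at most $r$. If a function tends to zero locally uniformly, the mean value theorem prevents a partial derivative from having a non-zero continuous limit. By induction on the order, all the limits vanish. This proves the claim.

**Choice of the fields.** Repeated use of the claim gives closed sets

$$\mathbb R^d=X_d\supset\dots\supset X_0\supset X_{-1}=\emptyset$$

such that each $Y_i=X_i\setminus X_{i-1}$ is empty or as in the claim. We construct the fields in increasing order of $i$. Let $U_i$ be the open set on which (6) holds for the index $i$.

Suppose that $U_0,\dots,U_{i-1}$ cover $E\cap X_{i-1}$. Then

$$E_i=(E\cap X_i)\setminus(U_0\cup\dots\cup U_{i-1})$$

is a compact subset of $Y_i$. If it is empty, take $Z_i=0$ and $\rho_i=\varepsilon$. Otherwise, let $\pi$ be a smooth tubular retraction onto $Y_i$, and let $\chi$ be a cutoff that is compactly supported in the tube and equals $1$ on $E_i$. Set

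$$Z_i(x)=\chi(x)\,\kappa(\pi(x),\rho_i).$$

For small $\rho_i$, the claim gives $\|Z_i\|_{\mathcal C^r}\le\varepsilon$. The left side of (6) vanishes on $E_i$, so $E_i\subset U_i$. ∎

### A.4 Proof of Theorem 3

**(i) Surrogate property.** The $n$th summand of $\phi$ has $\mathcal C^r$ norm $O(\ell_n^2)$, so $\phi$ is $\mathcal C^r$. The summands have disjoint supports, and $\|D_v\phi-I\|\le1/2$. Hence $(v,t)\mapsto(\phi(v,t),t)$ is a diffeomorphism.

The fiber over $\beta$ is a curve parametrized by $t$, on which $\mathcal S=\mathcal R(\beta)+w(t)$. Its only local minimizer is $(H^{-1}(\beta),0)$, so Definition 1 holds. Moreover,

$$\mathcal Q=f\circ\phi+\lambda w,\qquad f=\mathcal P\circ H.$$

The function $f$ is tame and does not depend on the coins. This formula shows that $\mathcal Q$ is coercive if $\mathcal P$ is, and that $\mathcal Q$ has no critical point with $t\ne0$.

Now fix $\mathcal L,\lambda,\eta$ and an initialization with, by symmetry, $t_0>0$. Consider a stable run. Below, $c$ and $C$ are positive constants that may depend on the run, and statements are meant for large $n$ and $k$.

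**(ii) The clock.** Stability and $\partial_t\mathcal Q(v,0)=0$ give $t_k>0$. By (1), $\nabla\mathcal Q(\xi_k)\to0$, so $t_k\to0$. With $x_k=\phi(v_k,t_k)$,

$$t_k-t_{k+1}=\eta\lambda w'(t_k)+\eta\langle\nabla f(x_k),\partial_t\phi(v_k,t_k)\rangle.$$

The second term vanishes outside the windows, and it is $O(\varepsilon_n/\ell_n)=o(b_n)$ inside them. Consequently:

- $t_k$ decreases, with steps of size $o(t_k)$;
- a step from a fast interval is longer than $2\ell_n$, so each window contains at most one iterate;
- each slow interval of stage $n$ contains at least $c\rho_n^{-2}$ iterates.

**(iii) Convergence.** Let $y_k=\phi(v_{k+1},t_k)$. The update of $v$ is a gradient step on $f\circ\phi(\cdot,t_k)$. Therefore

$$c\|\nabla f(x_k)\|\le\|y_k-x_k\|\le C\|\nabla f(x_k)\|,\qquad f(x_k)-f(y_k)\ge c\|\nabla f(x_k)\|^2.\tag{8}$$

By (ii), $x_{k+1}=y_k$ except for at most four indices per stage, at which $\|x_{k+1}-y_k\|\le\varepsilon_n$.

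Since $\mathcal Q(\xi_k)$ converges and $w(t_k)\to0$, the values $f(x_k)$ converge. Subtract a constant so that their limit is $0$. Let $\varphi(z)=\operatorname{sign}(z)|z|^{1-\vartheta}$, with $\vartheta$ from (2). As $\nabla f$ is locally Lipschitz, (8) gives $\|\nabla f(y_k)\|\le C\|\nabla f(x_k)\|$. Thus (2) and (8) yield

$$\varphi(f(x_k))-\varphi(f(y_k))\ge\frac{(1-\vartheta)\,(f(x_k)-f(y_k))}{\max\{|f(x_k)|,|f(y_k)|\}^\vartheta}\ge c\|\nabla f(x_k)\|.$$

(If $\nabla f(x_k)=0$, the outer inequality is trivial.) The exceptional indices change $\varphi\circ f$ by $O(\varepsilon_n^{1-\vartheta})$, which is summable over $n$. Hence $\sum_k\|\nabla f(x_k)\|<\infty$, and $x_k$ converges to some $\bar x$.

By (ii), each slow interval of stage $n$ contains an iterate with $\|\nabla f(x_k)\|\le C\rho_n^2$. By (2), this iterate satisfies

$$|f(x_k)|\le C\rho_n^2.\tag{9}$$

**(iv) The coins.** We define a *target* for coin $n$ that depends only on earlier coins. Delete the summands of index at least $n$ from $\phi$, and run GD from the same initialization. Let $k'$ be the first time at which $t\le1.6a_n+2\ell_n$.

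- If $t_{k'}\le1.6a_n+\ell_n$, set $l=2$ and $k=k'$.
- Otherwise, set $l=1$ and $k=k'+1$.

Let $i$ be the least index for which (6) holds at $x=v_k$ with the data of stage $n$. The target is $(i,l)$. If any of these objects is undefined, the target is $(0,1)$.

Conditionally on earlier coins, coin $n$ hits its target with probability $1/(2d+2)$. The hits are thus independent. Almost surely, for every direction $e$ in our countable set, there are infinitely many hits with $e_n=e$. Assume this event from now on.

At a hit with $n$ large, the true and auxiliary runs agree up to time $k$, because all earlier iterates lie above the chosen window. By (ii), the step to time $k$ jumps over that window. So the displacement is switched on in a single step, and

$$y_{k-1}=v_k,\qquad x_k=v_k+Z_{n,i}(v_k),$$

with (6) valid at $v_k$.

**(v) Stationarity.** Suppose that $\bar\beta=H(\bar x)$ is not stationary. Then the Clarke directional derivative at $\bar\beta$ is negative on an open set of directions. So there are $e$ in our countable set and $c_0>0$ with

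$$\mathcal P(\beta+\rho e)\le\mathcal P(\beta)-2c_0\rho$$

for all $\beta$ near $\bar\beta$ and all small $\rho>0$. Take a hit with $e_n=e$ and $n$ large.

By (8), $f$ does not increase from the first slow interval of the stage until the switch. Thus (9) gives $f(v_k)\le C\rho_n^2$. Since $\mathcal P$ is locally Lipschitz, (6) gives

$$f(x_k)\le f(v_k)-2c_0\rho_{n,i}+C\varepsilon_n\rho_{n,i}\le C\rho_n^2-c_0\rho_n.$$

Again by (8), $f$ does not increase from time $k$ through the second slow interval. That interval contains an iterate with $f\ge-C\rho_n^2$, by (9). As $\rho_n\to0$, this is a contradiction. Hence $\mathcal K(\xi_k)=H(x_k)$ converges to a stationary point. ∎

### A.5 Proof of Theorem 4

A locally Lipschitz map from a space of lower dimension is not onto $\mathbb R^d$, so $d_\xi=d$. Let $W=\{q=0\}$ be the crease near $\beta^\circ$.

**(i) Exact points over the crease.** Let $\xi$ be exact with $\mathcal K(\xi)\in W$. Both functions

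$$\mathcal S-\mathcal R_0\circ\mathcal K\pm q\circ\mathcal K$$

are non-negative near $\xi$ and vanish at $\xi$. Hence $\nabla(q\circ\mathcal K)(\xi)=0$ and $\nabla\mathcal S(\xi)=\nabla(\mathcal R_0\circ\mathcal K)(\xi)$. It follows that $\xi$ is critical for $\mathcal Q$ whenever $\mathcal K(\xi)$ is critical for the restriction of $\mathcal L+\mathcal R_0$ to $W$.

**(ii) A regular point.** Choose a linear map $\Pi:\mathbb R^d\to\mathbb R^{d-1}$ that restricts to a chart of $W$ near $\beta^\circ$. Sard's theorem holds for maps $\mathbb R^d\to\mathbb R^{d-1}$ with locally Lipschitz derivative [17]. After moving $\beta^\circ$ along $W$, we may therefore assume that $\Pi\beta^\circ$ is a regular value of $\Pi\mathcal K$.

Translate so that $\beta^\circ=0$ and so that $\xi=0$ is an exact point over it. Subtract constants so that $\mathcal R(0)=\mathcal S(0)=0$. Put $F=\Pi\mathcal K$, and write $\ker\Pi=\mathbb R\nu$ with $\langle\nabla q(0),\nu\rangle=1$.

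The matrix $A=DF(0)^\top DF(0)$ has kernel $\mathbb Ru$ for a unit vector $u$, and $A\succeq\sigma I$ on $u^\perp$ for some $\sigma>0$. For $d=1$, these statements hold with $F=0$ and $\sigma=1$.

**(iii) Two losses.** Consider

$$\mathcal L_\pm(\beta)=\tfrac M2\|\Pi\beta\|^2+\tfrac N2\|\beta\|^2-\langle\nabla\mathcal R_0(0)\pm2\nabla q(0),\beta\rangle.$$

Write $\mathcal Q_\pm=\frac M2\|F\|^2+G_\pm$, where $G_\pm$ does not depend on $M$. Since $\mathcal S\ge\mathcal R_0\circ\mathcal K$ near $0$, we can fix $N>0$ so large that

$$G_+(\xi)+G_-(\xi)>0\quad\text{for all small $\xi$ with }\mathcal K(\xi)\ne0.\tag{10}$$

Every Clarke subgradient $z$ of $\mathcal P_\pm$ at a point $\beta$ near $0$ satisfies $|\langle z,\nu\rangle|\ge1-o(1)$, uniformly in $M$. So there is a closed ball $V$ around $0$ on which $|\langle z,\nu\rangle|\ge1/2$ for every $M$.

Choose a closed ball $\mathcal B$ around $\xi=0$ on which (10) holds, with $\mathcal K(\mathcal B)\subset\operatorname{int}V$. Shrink it so that $DF(\xi)^\top F(\xi)-A\xi$ is $\sigma/8$-Lipschitz on it. This is possible because $F(0)=0$ and $DF$ is locally Lipschitz.

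**(iv) A barrier.** By Definition 1c, there are points $\xi^1$ arbitrarily near $0$ with $\mathcal K(\xi^1)\in\mathbb R\nu\setminus\{0\}$. They lie on the curve $\{F=0\}$, which is a graph over $\mathbb Ru$ and is tangent to it at $0$. Choose such a point, and replace $u$ by $-u$ if necessary so that $a_1=\langle u,\xi^1\rangle>0$.

If $\xi^1$ is close enough to $0$, the truncated cone

$$T=\{au+z:\ z\perp u,\ \|z\|\le a\le a_1\}$$

lies in $\operatorname{int}\mathcal B$, and $\xi^1$ is the only zero of $F$ on its base $\Sigma=T\cap\{a=a_1\}$. By (10), one of $G_\pm(\xi^1)$ is positive. Fix that sign and drop the subscript. For large $M$:

- $\min_\Sigma\mathcal Q>0=\mathcal Q(0)$, because $G>0$ near $\xi^1$ and $\|F\|$ is bounded below on the rest of $\Sigma$;
- $\nabla\mathcal Q(\xi)/M-A\xi$ is $\sigma/4$-Lipschitz on $\mathcal B$;
- $0$ is a non-degenerate critical point of $(\mathcal L+\mathcal R_0)|_W$.

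Fix such an $M$. Perturb $\mathcal L$ slightly so that its coefficients in the original coordinates are rational. The critical point on $W$ moves slightly. By Definition 1c and step (i), the new $\mathcal Q$ has a critical point $\xi'$ as close to $0$ as we wish.

For a small enough perturbation, $\mathcal L$ is still strongly convex, $V$ contains no stationary point, and $\xi'+T\subset\operatorname{int}\mathcal B$. In addition, $\nabla\mathcal Q(\xi)/M-A\xi$ is $\sigma/3$-Lipschitz on $\mathcal B$, and

$$b:=\min_{\xi'+\Sigma}\mathcal Q>\mathcal Q(\xi').$$

**(v) The trap.** Let $\xi=\xi'+au+z\in\xi'+T$ with $\mathcal Q(\xi)<b$. Then

$$\nabla\mathcal Q(\xi)=M(Az+\epsilon),\qquad\|\epsilon\|\le\tfrac{\sqrt2}3\sigma a\le\tfrac12\sigma a.$$

For small $\eta$, the next iterate therefore satisfies

$$\|z^+\|\le(1-\eta M\sigma)a+\tfrac12\eta M\sigma a=a-\tfrac12\eta M\sigma a\le a^+.$$

So the whole step lies in the convex cone $\xi'+\{au+z:\|z\|\le a\}$. For small $\eta$, uniformly in $\xi$, the function $\mathcal Q$ does not increase along the step. The step thus cannot meet the base $\xi'+\Sigma$. Hence $\xi^+\in\xi'+T$ and $\mathcal Q(\xi^+)<b$.

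Take $U=\{\xi\in\xi'+\operatorname{int}T:\mathcal Q(\xi)<b\}$, which is open and non-empty. Every run from $U$ stays in $\mathcal B$, so it is stable for small $\eta$. Its image stays in the compact set $\mathcal K(\mathcal B)\subset\operatorname{int}V$, and $V$ contains no stationary point. ∎

### A.6 Proof of Theorem 5

Let $\beta^*$ minimize $\mathcal P$, and let $g^*=\nabla\mathcal L(\beta^*)$. Then $\|\beta^*\|_1\le B$ and $\|g^*\|_\infty\le\lambda$. Write $\Delta_k=\mathcal Q(\xi_k)-\mathcal P(\beta^*)$, which bounds the quantity in the theorem.

**(i) Descent.** On the convex set $\Omega=\{\mathcal S\le4B\}$, we have $\|\mathcal K\|_1\le4B$ and hence $\|g\|_\infty\le G$.

As a function of $(v_j,t\sqrt{\alpha/d})$, the coordinate $\mathcal K_j$ is piecewise quadratic. Its gradient is $2$-Lipschitz and has norm $2\sqrt{v_j^2+s^2}$. By Cauchy–Schwarz, $D\mathcal K$, viewed as a map from $\ell_2$ to $\ell_1$, is $2$-Lipschitz and has norm at most $4\sqrt B$ on $\Omega$. So $\nabla\mathcal Q$ is Lipschitz on $\Omega$ with constant

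$$16MB+2G+2\lambda\le6G.$$

Since $\mathcal Q(\xi_0)\le2\lambda B$ and $\mathcal Q\ge\lambda\mathcal S$, the descent lemma keeps the run in $\{\mathcal S\le2B\}$ and gives (1). Also $|\mu-\lambda/2|\le2\alpha G$, so $0\le\mu\le\lambda$.

**(ii) A potential.** Fix $j$ with $\beta_j^*\ne0$. After reflecting this coordinate, assume that $\beta_j^*>0$, so that $g_j^*=-\lambda$. Drop the index $j$ and define

$$\Psi(v,s)=\log s+\int_0^v\frac{dx}{\max\{|x|,s\}},\qquad\zeta=\lambda+g,\qquad\omega=1-\frac vm\in[0,2].$$

We claim that

$$\Psi(v^+,s^+)-\Psi(v,s)\ge-2\eta\zeta-32\eta^2\zeta^2.\tag{11}$$

In one dimension $D_j=2m$. By (5),

$$\delta:=\frac{v^+-v}m=2\eta(\lambda\omega-\zeta),\quad|\delta|\le\frac1{50},\qquad\nu:=\frac s{s^+}-1\in[0,\,1.01\,\eta\lambda].$$

First move $s$ to $s^+$. For $s'\in[s^+,s]$,

$$\partial_s\Psi(v,s')=\frac1{s'}\Big(1-\frac v{\max\{|v|,s'\}}\Big)\le\frac{s\,\omega}{s'^2}.$$

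So $\Psi$ decreases by at most $\nu\omega$.

Next move $v$ to $v^+$. Put $m'=\max\{|v|,s^+\}$ and $m/m'=1+\tau$. Then $0\le\tau\le\nu$. Also $\tau\le2\omega$: this is clear if $\omega\ge1/2$, and otherwise $m'\ge v=(1-\omega)m$.

Since $\max\{|x|,s^+\}$ is $1$-Lipschitz in $x$, the change in $\Psi$ is at least

$$\log\big(1+(1+\tau)\delta\big)\ge\delta-\tau|\delta|-2\delta^2\ge\delta-4\delta^2-\tfrac14\nu\omega.$$

Here we used $\tau|\delta|\le\tau^2/8+2\delta^2$ and $\tau^2\le2\nu\omega$.

Finally, $\delta^2\le16\eta^2\lambda^2\omega+8\eta^2\zeta^2$. The total change is therefore at least

$$-2\eta\zeta-32\eta^2\zeta^2+\eta\lambda\omega\,(2-1.27-64\eta\lambda).$$

The last term is non-negative because $\eta\lambda\le1/200$. This proves (11).

We also have $\Psi\le1+\log m$, $m^2\le2B$, and $\Psi(0,s_0)=\log s_0$ with $s_0^2=4\alpha B/d$. So $\Psi$ never exceeds its initial value by more than $1+\frac12\log\frac d{2\alpha}$.

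**(iii) Summation.** Convexity of $\mathcal L$ and homogeneity of $\mathcal K$ and $\mathcal S$ give

$$\Delta_k\le\tfrac12\langle\xi_k,\nabla\mathcal Q(\xi_k)\rangle-\sum_{j:\beta_j^*\ne0}|\beta_j^*|\,\zeta_j.$$

By the GD update and (1),

$$\tfrac12\langle\xi_k,\nabla\mathcal Q(\xi_k)\rangle\le\frac{\|\xi_k\|^2-\|\xi_{k+1}\|^2}{4\eta}+\frac{\Delta_k-\Delta_{k+1}}2.$$

The standard inequality for smooth convex functions, with $\beta=\mathcal K(\xi_k)$, and the optimality of $\beta^*$ give

$$\zeta_j^2\le\|g-g^*\|_\infty^2\le2M\big(\mathcal L(\beta)-\mathcal L(\beta^*)-\langle g^*,\beta-\beta^*\rangle\big)\le2M\Delta_k.$$

By (11), $-\zeta_j\le(\Psi_j^+-\Psi_j)/(2\eta)+16\eta\zeta_j^2$. After weighting by $|\beta_j^*|$, the quadratic terms contribute at most $32\eta MB\Delta_k\le\Delta_k/4$.

Sum over the first $k$ steps, using $\|\xi_0\|^2=4B$, $\Delta_0\le2\lambda B$ and the monotonicity of $\Delta_k$. This gives

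$$\tfrac34k\Delta_k\le\frac B\eta+\lambda B+\frac B{2\eta}\Big(1+\tfrac12\log\frac d{2\alpha}\Big).$$

Substituting $\alpha=\lambda/(5G)$ and $\eta\lambda\le1/200$ yields the stated bound. ∎
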